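# The Round Complexity of Refutation under Local Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** To refute a concept class is to tell data that it labels perfectly from data whose labels are noisy. Edmonds, Nikolov and Pitassi (2022) showed that under non-interactive local differential privacy, refutation implies realizable learning. They asked whether the converse holds, whether there is a direct reduction, and whether learnability has an efficiently computable characterization. We answer all three questions. By direct reductions, a class that takes $k$ rounds to learn takes $k$ or $k+1$ rounds to refute. For decision lists with $k$ levels the answer is $k+1$, so the converse fails for every $k$. In the agnostic setting the extra round is never needed. Finally, unless 3-SAT has randomized subexponential algorithms, no efficiently computable quantity distinguishes polynomial from exponential sample complexity of non-interactive learning.

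## 1 Introduction

Under local differential privacy, each user randomizes their own example before sending it to an analyst. Rounds of communication are costly, and deployed systems typically use just one. An analyst usually wants both an accurate classifier and some assurance that the data admit one. The first task is learning, and the simplest form of the second is refutation.

Kasiviswanathan et al. (2011) related local protocols to the statistical queries of Kearns (1998), and showed that interaction can help exponentially. Daniely and Feldman (2019) proved that decision lists cannot be learned efficiently in one round, and Dagan and Feldman (2020) did the same for large-margin halfspaces. Joseph, Mao and Roth (2020) separated $k$ rounds from $k+1$ for a pointer-chasing task. Without privacy, learning and refutation are computationally equivalent (Vadhan, 2017; Kothari and Livni, 2018), but the reductions are adaptive.

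The closest work is that of Edmonds, Nikolov and Pitassi (2022), building on Edmonds, Nikolov and Ullman (2020). For one-round protocols, they characterize agnostic learning, agnostic refutation and realizable refutation by efficiently computable factorization norms. Their Section 5 poses three problems, which we reorder.

1. Does realizable learning imply refutation?
2. Can a learner be obtained directly from a refuter, without passing through a norm?
3. Is realizable learnability characterized by a quantity that is efficiently computable from the class?

Our approach comes from property elicitation. Frongillo and Kash (2021) show that if the minimizer of a loss takes $k$ dimensions to elicit, then under suitable conditions the minimum value, or Bayes risk, takes $k$ or $k+1$. One further coordinate suffices to record the loss of the minimizer. Conversely, a summary with convex level sets cannot determine the Bayes risk without determining the minimizer. The extra coordinate is needed when the Bayes risk varies within a level set.

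Refutation is a test on the Bayes risk, and the distributions consistent with a transcript of statistical queries form a convex set. We can therefore carry out the same plan with rounds in place of dimensions.

We state the results in §2 and give consequences in §3. After developing the tools in §4, we settle the first two problems for every number of rounds in §5. The third is settled in Appendix A, under a standard complexity assumption.

## 2 Setting and Main Result

### 2.1 Preliminaries

Let $X$ be finite and $C\subseteq\{\pm1\}^X$. For a distribution $p$ on $X\times\{\pm1\}$, write $\phi(p)=\mathbb E_p\phi$ and $L(h,p)=\Pr_p[h(x)\ne y]$. The *Bayes risk* is
$$\underline L(p)=\min_{h:X\to\{\pm1\}}L(h,p)=\sum_x\min\{p(x,+),p(x,-)\}.$$
We call $p$ *realizable* if $L(c,p)=0$ for some $c\in C$.

**Definition 1.** A *$(k,n)$-algorithm* is a randomized algorithm that asks at most $n$ queries $\phi:X\times\{\pm1\}\to[-1,1]$ in $k$ batches. An answer is *legal* for $p$ if it is within $1/n$ of $\phi(p)$. The algorithm must succeed with probability $2/3$ against every oracle that gives legal answers. The oracle sees the queries but not the coins.

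Fix the privacy parameter, and consider local protocols in which each user sends one message. We use the following simulation; see Daniely and Feldman (2019) for the preservation of rounds.

**Proposition 1** (Kasiviswanathan et al., 2011). *Up to any constant error probability, a $k$-round locally private protocol with $n$ users can be simulated by a $(k,\mathrm{poly}(n))$-algorithm, and a $(k,n)$-algorithm by a $k$-round protocol with $\mathrm{poly}(n)$ users.*

Our proofs tolerate replacing $2/3$ by $0.66$, so the results transfer to local protocols with polynomial changes in $n$.

### 2.2 Round Complexity

The tasks are those of Edmonds et al. (2022).

**Definition 2.** Let $\alpha\in(0,1/2]$ be an accuracy.

- A *learner*, given a realizable $p$, outputs any $h$ with $L(h,p)\le\alpha$.
- A *refuter* accepts if $p$ is realizable and rejects if $\underline L(p)\ge\alpha$.
- An *agnostic learner* outputs $h$ with $L(h,p)\le\min_{c\in C}L(c,p)+\alpha$.
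- An *agnostic refuter* accepts if $\min_{c\in C}L(c,p)\le1/2-\alpha$ and rejects if $\underline L(p)=1/2$.
- An *evaluator* estimates $L(c,p)$ within $\alpha$, simultaneously for all $c\in C$.

**Definition 3.** Let $C=(C_d)$ be a sequence of classes on subsets of $\{0,1\}^d$, with $\log|C_d|\le\mathrm{poly}(d)$. The *round complexity* of a task is the least $k$ for which it has $(k,\mathrm{poly}(d/\alpha))$-algorithms, or $\infty$ if there is none. For the first two tasks we denote it by $\mathsf{learn}(C)$ and $\mathsf{refute}(C)$.

### 2.3 Main Result

**Theorem 1.** *For every $C$,*
$$\mathsf{learn}(C)\le\mathsf{refute}(C)\le\mathsf{learn}(C)+1.$$
*Agnostic learning, agnostic refutation and evaluation have equal round complexity. All the reductions use the given algorithm as a black box.*

The first inequality is tight for the class of single variables, where both tasks take one round. For the second, let $\mathrm{DL}_k$ be the class of decision lists with $k$ levels. Such a list consists of sets $T_1,\dots,T_k$ of literals. It outputs $(-1)^{k-i}$ for the first $i$ such that $T_i$ contains a true literal, and $-1$ if there is no such $i$.

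**Theorem 2.** *For every $k\ge1$, $\mathsf{learn}(\mathrm{DL}_k)=k$ and $\mathsf{refute}(\mathrm{DL}_k)=k+1$. On $d$ variables there is a $(k,O(kd/\alpha))$-learner, while every $(k,n)$-refuter with accuracy $1/4$ has*
$$n\ge\tfrac13\,2^{D/3},\qquad D=\Big\lfloor\big(d^{1/(2^k-1)}/(32k)\big)^{1/2}\Big\rfloor .$$

**Theorem 3.** *Assume that for some $\delta>0$, 3-SAT on inputs of length $\ell$ has no randomized algorithm running in time $2^{\ell^\delta}$. There is $c>0$ with the following property. Consider any randomized algorithm that receives the truth table of a class $C$ on $X\subseteq\{0,1\}^N$, with $|C|\le2^N$, and runs in time $2^{\mathrm{poly}(N)}$. For some constant $a$ and infinitely many $N$, it fails to distinguish these cases:*

1. *for every $\alpha$, the class has a $(1,(N/\alpha)^a)$-learner with accuracy $\alpha$;*
2. *the class has no $(1,2^{N^c})$-learner with accuracy $1/20$.*

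## 3 Examples and Applications

### 3.1 Conjunctions

The class $\mathrm{DL}_1$ consists of disjunctions, which become conjunctions when labels are negated. They are known to be learnable in one round (Kearns, 1998), so the first problem has a negative answer.

**Corollary 1.** *Non-interactive locally private refutation of conjunctions on $d$ variables requires $2^{\Omega(\sqrt d)}$ users.*

### 3.2 Decision Lists

Theorem 2 gives a strict round hierarchy for distribution-free PAC learning. Dagan and Feldman (2020) note that multi-round lower bounds were unknown for the classes studied by Daniely and Feldman. Taking $k=\lfloor\log_2\log_2d-2\log_2\log_2\log_2d\rfloor$ and using §5.1 gives such a bound.

**Corollary 2.** *Learning decision lists to error $1/8$ with quasi-polynomially many users requires $(1-o(1))\log_2\log_2d$ rounds.*

### 3.3 Computable Characterizations

The norms of Edmonds et al. (2022) can be computed in time polynomial in $|C||X|$. By Theorem 3, no quantity computable even in quasi-polynomial time is polynomially related to the sample complexity of one-round realizable learning. This remains true if one allows polynomial factors in $\log|C|$, $\log|X|$ and $1/\alpha$, both in the sample size and in the accuracy.

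## 4 Basic Results

### 4.1 Convex Cells

We first need an approximate form of the observation of Frongillo and Kash that, on a convex set, a constant Bayes risk forces a common minimizer. The proof is the robust Bayes argument of Grünwald and Dawid (2004).

**Lemma 1.** *If $S$ is nonempty, compact and convex, and $\underline L\le\alpha$ on $S$, then some $h$ has $L(h,q)\le2\alpha$ for all $q\in S$.*

*Proof.* The error $L(g,q)$ of a randomized classifier $g:X\to[0,1]$ is affine in each argument. By the minimax theorem, $\min_g\max_{q\in S}L(g,q)=\max_{q\in S}\underline L(q)\le\alpha$. Rounding $g$ at $1/2$ at most doubles its error on each example. ∎

To apply this to randomized algorithms, fix a $(k,n)$-algorithm and a distribution $p$, and let $\tau=1/(2n)$. In a *run*, each query $\phi$ is answered by $\phi(p)$ plus independent noise, uniform on $[-\tau,\tau]$. The run *fits* $q$ if all its answers are legal for $q$. For every $q$,
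$$\Pr[\text{the run fits }q\text{ and its output is wrong for }q]\le1/3.\tag{1}$$
Indeed, an oracle for $q$ may give these answers until one would be illegal, and answer truthfully from then on.

Call $q$ *excluded* if a run fails to fit it with probability at least $1/4$. The *cell* of $T$ independent runs is the set $S$ of distributions $q$ such that every answer is within $\tau$ of the corresponding $\phi(q)$. The cell is compact and convex, and contains $p$.

**Lemma 2.** *Let $V$ be a finite set of distributions and $F$ a finite set of queries. For some $T=\mathrm{poly}(n,1/\alpha,\log|V|,\log(1+|F|))$, the following holds with probability $0.9$. For every $q\in S\cap\mathrm{conv}\,V$ there is a non-excluded $\hat q\in\mathrm{conv}\,V$ with $|f(q)-f(\hat q)|\le\alpha$ for all $f\in F$.*

*Moreover, a $(k,10Tn^2)$-algorithm can simulate the $T$ runs within total variation distance $0.1$.*

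*Proof.* Let $s=\lceil2\min(\tau,\alpha)^{-2}\ln(4Tn+4|F|)\rceil$. There are at most $|V|^s$ averages of $s$ members of $V$. The probability that some excluded average is fitted by all the runs is at most $|V|^s(3/4)^T$. Since $s$ is logarithmic in $T$, a polynomial $T$ makes this at most $0.1$.

Now write $q\in S\cap\mathrm{conv}\,V$ as a mixture over $V$, and let $\hat q$ be the average of $s$ draws from the mixture. By Hoeffding's inequality, some outcome $\hat q$ is within $\min(\tau,\alpha)$ of $q$ on $F$ and on all the queries asked. Every run fits this $\hat q$, so it is not excluded.

To simulate, execute the runs in parallel and add the noise to the oracle's answers. A shift of at most $1/(10Tn^2)$ changes each noisy answer by at most $1/(10Tn)$ in total variation, and there are at most $Tn$ answers. ∎

### 4.2 Hiding an Example

For distributions on a Boolean cube, write $\mu\equiv\mu'$ if they give equal expectations to all polynomials of degree at most $D$, where $D\ge1$. The next lemma is a dual form of the approximate degree bound for OR (Nisan and Szegedy, 1994; Bogdanov et al., 2016). Let $E_0$ be the point mass at $0^R$, and let $E_1$ be uniform on the unit vectors of $\{0,1\}^R$.

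**Lemma 3.** *If $R\ge4D^2$, there are $b\le2D^2/R$ and distributions $G_0,G_1$ on the nonzero strings such that the mixtures $A_i=(1-b)E_i+bG_i$ satisfy $A_0\equiv A_1$.*

*Proof.* Let $g$ be a univariate polynomial of degree at most $D$ with $|g|\le1$ on $\{1,\dots,R\}$, and let $g^*=\max_{[0,R]}|g|$. Markov's inequality for polynomials gives $|g'|\le2D^2g^*/R\le g^*/2$ on $[0,R]$. Hence $g^*\le1+g^*/2$, so $g^*\le2$ and $|g(1)-g(0)|\le4D^2/R$.

By Hahn–Banach, a signed measure $\nu$ on $\{1,\dots,R\}$ with $\|\nu\|_1\le4D^2/R$ represents the functional $g\mapsto g(1)-g(0)$. Its total mass is zero, so its positive and negative parts have a common mass $\lambda\le2D^2/R$. The distributions $(\delta_0+\nu^+)/(1+\lambda)$ and $(\delta_1+\nu^-)/(1+\lambda)$ share their first $D$ moments.

Draw a Hamming weight from either one, and then a uniform string of that weight. The expectation of a monomial of degree at most $D$ is a polynomial of degree at most $D$ in the weight. This proves the claim with $b=\lambda/(1+\lambda)$. ∎

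We encode $z\in\{0,1\}^d$ as $d$ blocks of $R$ bits and one further block, the *guard*, in two ways.

- Under $\mathsf{Enc}(z)$, the blocks are drawn independently from $E_{z_i}$ and the guard is zero.
- Under $\mathsf{Mask}(z)$, the blocks are drawn independently from $A_{z_i}$. The guard is then drawn from $A_1$ if some block used its $G$ component, and from $A_0$ otherwise.

**Lemma 4.** *For all $z,z'$, $\mathsf{Mask}(z)\equiv\mathsf{Mask}(z')$. Moreover, $\mathsf{Mask}(z)$ is a mixture of $\mathsf{Enc}(z)$, with weight $(1-b)^{d+1}$, and a distribution under which the guard is nonzero.*

*Proof.* A monomial of degree at most $D$ factors over the blocks. Its guard factor has the same conditional expectation whatever happened in the other blocks. The remaining factors are independent, with expectations that do not depend on $z$. For the second claim, the guard is zero exactly when all $d+1$ draws use their $E$ components. ∎

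The pattern matrix method (Sherstov, 2011) makes distributions with matching moments hard to distinguish by any fixed query. A *key* is a pair $(\theta,\sigma)\in\{1,2\}^M\times\{0,1\}^M$. It embeds $u\in\{0,1\}^M$ as $x\in\{0,1\}^{M\times2}$ by setting $x_{i,\theta_i}=u_i\oplus\sigma_i$ and drawing the other bits uniformly. For a signed measure $\psi$, write $\hat\psi(I)=\sum_u\psi(u)\chi_I(u)$, where $\chi_I$ is the $\pm1$-valued parity on $I$.

**Lemma 5.** *Let $\mu\equiv\mu'$ and $|\phi|\le1$. The difference between the expectations of $\phi$ under the embeddings of $\mu$ and $\mu'$ has mean square at most $2^{1-D}$ over a uniform key.*

*Proof.* Let $\psi=\mu-\mu'$, let $\phi_U$ denote the Fourier coefficients of $\phi$, and put $\theta(I)=\{(i,\theta_i):i\in I\}$. The difference is $\sum_{|I|>D}\hat\psi(I)\chi_I(\sigma)\phi_{\theta(I)}$. Averaging its square over $\sigma$ gives at most $4\sum_{|I|>D}\phi_{\theta(I)}^2$. Each set $U$ occurs in this sum with probability at most $2^{-D-1}$, and Parseval's identity finishes the proof. ∎

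## 5 Testing the Bayes Risk

### 5.1 Upper Bound

Run a learner with accuracy $\alpha/2$. In one more round, estimate the error of its output within $\alpha/5$, and accept if the estimate is below $3\alpha/4$. If $\underline L(p)\ge\alpha$, every output is rejected. Thus $\mathsf{refute}(C)\le\mathsf{learn}(C)+1$.

### 5.2 Lower Bound

**Proposition 2.** *A $(k,n)$-refuter with accuracy $\alpha$ yields a $(k,\mathrm{poly}(n,1/\alpha,\log|X|))$-learner with error $2\alpha$.*

*Proof.* Let $V$ consist of the distributions
$$\alpha\delta_{(x,+)}+\alpha\delta_{(x,-)}+(1-2\alpha)\delta_{(x',y')}.$$
The formula for $\underline L$ shows that $\mathrm{conv}\,V=\{q:\underline L(q)\ge\alpha\}$. If $p$ is realizable, a run accepts with probability at least $2/3$. By (1), every $q\in\mathrm{conv}\,V$ is therefore excluded.

Lemma 2 now shows that the cell misses $\mathrm{conv}\,V$ with probability $0.9$. The learner simulates the runs and outputs the classifier that Lemma 1 gives for their cell. It succeeds with probability at least $0.8$. ∎

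In one round there is also a reduction that avoids Proposition 1 and reuses the refuter's own messages. We take messages and coins to be finite, and $|C|\ge2$.

**Proposition 3.** *Suppose a non-interactive protocol with $n$ users refutes $C$ with accuracy $\alpha$. Let each of $T=\lceil5n\ln|C|/\alpha\rceil$ users apply a uniformly chosen one of its randomizers, with fresh public coins. Some decoder of these messages has expected error at most $2\alpha$ on every realizable $p$.*

*Proof.* Let $W(p)$ be the law of one message, including its index and coins. It is linear in $p$. If $p$ is realizable and $\underline L(q)\ge\alpha$, Pinsker's inequality applied to the refuter gives $n\,\mathrm{KL}(W(p)\|W(q))\ge2/9$.

Fix a finitely supported prior on pairs $(c,p)$ with $L(c,p)=0$. Let $p_i$ be the posterior mean of $p$ before message $i$, and let $p_{i,c}$ be the posterior mean when $c$ is also given. The latter is realizable by $c$. By the chain rule for mutual information,
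$$\sum_{i\le T}\mathbb E\,\mathrm{KL}\big(W(p_{i,c})\,\|\,W(p_i)\big)\le\ln|C|.$$
Hence $\Pr[\underline L(p_i)\ge\alpha]\le\alpha$ for some $i$. The Bayes classifier of $p_i$ has expected error $\mathbb E\,\underline L(p_i)\le2\alpha$. Randomized decoders form a compact convex set, so the minimax theorem gives one decoder for all $p$. ∎

### 5.3 The Agnostic Case

The next proof flips labels, as do the hard distributions of Edmonds et al. (2022). Write $\phi^*(x,y)=\phi(x,-y)$, and define $p^*$ likewise.

**Proposition 4.** *An agnostic $(k,n)$-learner or $(k,n)$-refuter with accuracy $\alpha$ yields a $(k,\mathrm{poly}(n,1/\alpha,\log|X|,\log|C|))$-evaluator with error $6\alpha$.*

*Proof.* Modify the given algorithm so that, for each query $\phi$, it asks both $\phi$ and $\phi^*$ and uses the average answer. Let it also ask for the error of one fixed $c_0\in C$. Regard the result as a $(k,2n+1+\lceil2/\alpha\rceil)$-algorithm, and consider its runs on $p$.

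Fix $q$, and put $r=(p+q^*)/2$ and $\Delta(h)=L(h,p)-L(h,q)$. Then
$$L(h,r)=\tfrac12+\tfrac12\Delta(h),\qquad L(h,r^*)=\tfrac12-\tfrac12\Delta(h).$$
If a run fits $q$, its averaged answers are legal for both $r$ and $r^*$.

Suppose the algorithm is a learner. An output that is correct for both $r$ and $r^*$ satisfies
$$\max_{c\in C}\Delta(c)-2\alpha\le\Delta(h)\le\min_{c\in C}\Delta(c)+2\alpha.$$
If $\Delta$ varies by more than $4\alpha$ on $C$, there is no such output. Applying the argument for (1) to both $r$ and $r^*$, a run then fits $q$ with probability at most $2/3$. If $|\Delta(c_0)|>\alpha$, no run fits $q$.

Suppose instead that the algorithm is a refuter. The averaged answers are always legal for $(p+p^*)/2$, so it rejects with probability at least $2/3$. If some $|\Delta(c)|\ge2\alpha$, it must accept $r$ or $r^*$, and again $q$ is excluded.

In both cases, every non-excluded $q$ has $\max_c|\Delta(c)|\le5\alpha$. Apply Lemma 2 with $V$ the point masses and $F$ the losses of the concepts. Every member of the cell then has all its losses within $6\alpha$ of those of $p$. Report the losses of any member. ∎

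*Proof of Theorem 1.* The inequalities follow from §5.1 and Proposition 2. An evaluator with accuracy $\alpha/3$ solves both agnostic tasks with no further queries, and Proposition 4 gives the converses. ∎

### 5.4 Bounds for Decision Lists

To force the extra round, we construct a $k$-round transcript that is consistent with both a zero and a large Bayes risk. Moment matching was used for one-round bounds by Dagan and Feldman (2020). The guard lets us iterate it, hiding the whole previous instance at the cost of one level.

*Proof of Theorem 2.*

**Learning.** We use the usual peeling algorithm (Rivest, 1987; Kearns, 1998), one level per round. Let $\tau=\alpha/(4kd)$. In round $i$, estimate within $\tau$, for each literal, the probability that the literal is true, no previously selected literal is true, and $y\ne(-1)^{k-i}$. Select for level $i$ the literals whose estimates are at most $\tau$.

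By induction all of $T_i$ is selected, so the default label makes no errors. Each selection contributes error at most $2\tau$, for a total of at most $\alpha$.

**The hard pair.** Assume $D\ge1$. Set $d_0=0$ and
$$R_j=4kD^2(2d_{j-1}+1),\qquad d_j=2(2d_{j-1}+2)R_j.$$
Then $d_j+1\le32kD^2(d_{j-1}+1)^2$, so $d_k\le(32kD^2)^{2^k-1}\le d$. Any unused variables are set to zero.

For $j=1,\dots,k$, draw independent keys and define a label-preserving channel $K_j$ from $d_{j-1}$ variables to $d_j$ variables. On input $(z,y)$ it does the following.

1. Apply $\mathsf{Mask}$, with block length $R_j$, to the values of the $2d_{j-1}$ literals of $z$.
2. There are two guard positions, named $+$ and $-$. Put the guard in position $y$ and zeros in position $-y$.
3. Embed the resulting string using the $j$th key.

Let $o_j$ be uniform on $\{0,1\}^{d_j}\times\{\pm1\}$, and let $q_1=K_1o_0$. Define $p_1$ in the same way, except that positive examples draw their guard from $A_1$ instead of $A_0$. For $j\ge2$, put $p_j=K_jp_{j-1}$ and $q_j=K_jq_{j-1}$. All these distributions have balanced labels.

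We claim that $p_j$ is realizable by $\mathrm{DL}_j$. Each bit of the string embedded in step 3 is a literal of the output. For $j=1$, use the disjunction of guard $+$.

For $j\ge2$, take a list for $p_{j-1}$, and let $s$ be the label of its first level. Replace each literal by the bits of its block, add guard $s$ to the first level, and prepend a level consisting of guard $-s$. If guard $y$ is nonzero, this list outputs $y$, because guard $-y$ is zero. Otherwise, by Lemma 4, each block is nonzero exactly when its literal is true, and the list again outputs $y$.

Also by Lemma 4, with probability at least $1-1/(2k)$ the channel transforms $z$ by a rule that ignores $y$. Such a rule cannot lower the Bayes risk. Hence
$$\underline L(q_k)\ge\tfrac12\big(1-\tfrac1{2k}\big)^k\ge\tfrac14.$$

**A common transcript.** For $j=k,\dots,1$, answer each query $\phi$ of round $k-j+1$ with
$$\phi(K_k\cdots K_j\,o_{j-1}).$$
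The queries of that round depend only on the coins and on keys $j+1,\dots,k$. Condition on the coins and on all keys except the $j$th. Pulling $\phi$ back through $K_k\cdots K_{j+1}$ gives a fixed query with values in $[-1,1]$.

Given the label, the strings embedded by key $j$ under $p_j$, $q_j$ and $K_jo_{j-1}$ have equal moments up to degree $D$. This follows from Lemma 4, or from Lemma 3 when $j=1$. By Lemma 5 and Chebyshev's inequality, the answer is illegal for $p_k$ with probability at most $2^{1-D}n^2$. The same bound holds for $q_k$.

A correct refuter therefore accepts this transcript with probability at least $2/3-2^{1-D}n^3$, and at most $1/3+2^{1-D}n^3$. Thus $n^3\ge2^D/12$.

We have shown $\mathsf{learn}(\mathrm{DL}_k)\le k$ and $\mathsf{refute}(\mathrm{DL}_k)\ge k+1$. Theorem 1 makes both equalities. ∎

## 6 Discussion and Open Questions

A transcript that bounds the Bayes risk also determines a good classifier, since its cell is convex. A learner only has to handle the realizable members of its cell, and the other members may be noisy. This accounts for the extra round in the realizable setting. Three questions remain.

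*Sharper tradeoffs.* The exponent in Theorem 2 decays like $2^{-k}$. We do not know whether this decay is necessary.

*Full interaction.* Our model gives each user one message. Protocols that query users repeatedly can be stronger (Joseph et al., 2020), and our multi-round results do not cover them.

*Efficient decoding.* Proposition 2 solves a linear program whose size is polynomial in $|X|$. It would be useful to know when this can be done in time polynomial in $\log|X|$.

## Appendix A: Proof of Theorem 3

### A.1 The Reduction

We use three published results.

- **PCP theorem** (Arora et al., 1998). For some $\gamma>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates more than a $\gamma$ fraction of the clauses. Call the latter formulas *far*.
- **Extractors** (Guruswami, Umans and Vadhan, 2009). For constant $\gamma$ and $m$ a power of two with $2\log_2m\le r$, there is a polynomial-time map $\mathrm{Ext}:\{0,1\}^r\times[w]\to[m]$ with $w=\mathrm{poly}(r)$. Its output is $\gamma$-close to uniform whenever the first argument has min-entropy at least $2\log_2m$ and the second is uniform and independent.
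- **Small-bias sets** (Naor and Naor, 1993). One can efficiently list $\mathrm{poly}(\ell/\beta)$ parities on $\ell$ bits whose average has absolute value at most $\beta$ at every nonzero string.

Fix a constant $t$. By repeating clauses and halving $\gamma$, we may assume that the formula has $m=B^t$ clauses, where $B$ is a power of two. Put $D=B$ and $r=B^2$. Throughout, $B$ is large in terms of $t$, and constants hidden in exponents do not depend on $t$.

**Views.** The first step follows the clique reductions of Feige et al. (1996) and Zuckerman (1996). A *view* $v$ consists of a seed $\rho\in\{0,1\}^r$ and, for each $j\in[w]$, an assignment to the variables of clause $\mathrm{Ext}(\rho,j)$. That clause index and assignment form the $j$th *tag* of $v$. Two tags *clash* if they give a variable different values. A view is *good* if its tags satisfy their clauses and do not clash.

Take a fan-in-two circuit with input $v$ that computes

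- the $t$ base-$B$ digits of each $\mathrm{Ext}(\rho,j)$, each written as a unit vector of length $B$, and
- a $(1/B)$-biased set of parities of $v$.

Let $z(v)\in\{0,1\}^d$ list the values of all its wires, including the inputs, so that $d=B^{O(1)}$. A string has the form $z(v)$ exactly when it satisfies the gate constraints, each of which involves at most three bits. On such strings, a given value of the $j$th tag is recognized by a conjunction of $t+3$ literals. Averaging the parity wires with suitable signs gives an affine function $\kappa_v$ with
$$\kappa_v(z(v))=1,\qquad|\kappa_v(z(v'))|\le1/B\quad\text{for }v'\ne v.\tag{2}$$

**Concepts.** Use the encodings of §4.2 with $R=8(d+1)D^2$ and total length $M=(d+1)R$. Then $(1-b)^{d+1}\ge3/4$. For $u\in\{0,1\}^M$, let $\zeta(u)\in\mathbb Z^d$ list the Hamming weights of the blocks other than the guard. For a good view $v$, let $P_v(u)$ be the sum of

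- the weight of the guard,
- the terms $\zeta_i(\zeta_i-1)$,
- the squares of the multilinear indicators of gate violations, evaluated at $\zeta$, and
- the squares of the conjunctions, evaluated at $\zeta$, that recognize in any position a tag clashing with a tag of $v$.

This polynomial takes nonnegative integer values and has degree at most $2t+6$. The absolute values of its coefficients sum to at most $B^{O(t)}$. It vanishes exactly when the guard is zero and $\zeta(u)=z(v')$ for a view $v'$ that has no clash with $v$. In particular, its zeros have weight at most $d$. Define
$$f_v(u)=+1\iff P_v(u)=0\ \text{ and }\ \zeta(u)\ne z(v).$$

Choose a prime $Q\in[8M,16M]$, and put $N=MQ=B^{O(1)}$. In this appendix a *key* $\theta$ is a polynomial over $\mathbb F_Q$ of degree less than $M/4$. For $x\in\{0,1\}^{[M]\times\mathbb F_Q}$, write $x_\theta=(x_{i,\theta(i)})_{i\le M}$.

Let $X$ consist of $J=2^{3M/2}$ independent uniform points of $\{0,1\}^N$, and let
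$$C=\{x\mapsto f_v(x_\theta):\theta\text{ a key},\ v\text{ a good view}\}.$$
Then $|C|\le2^N$, and the truth table can be written in time $2^{O(N)}$.

**Lemma 6.** *With probability $1-o(1)$, the points of $X$ are distinct and the following hold.*

*(i) Every fiber $\{x\in X:x_\theta=u\}$ has size $(1\pm2^{-D})J2^{-M}$.*

*(ii) For all $\theta\ne\theta'$, fewer than $N$ points of $X$ have both $x_\theta$ and $x_{\theta'}$ of weight at most $d$.*

*Proof.* A collision has probability at most $J^22^{-N}$. Each of the at most $2^N$ fibers has expected size $2^{M/2}$, so Chernoff's bound gives (i).

Distinct keys together read at least $7M/4$ coordinates. The expected count in (ii) is thus at most $J(2M+1)^{2d}2^{-7M/4}\le1/2$. The count reaches $N$ with probability at most $2^{-N}$, and there are at most $Q^{M/2}\le2^{N/2}$ pairs of keys. ∎

### A.2 Far Formulas Give Learnable Classes

Assume the conclusions of Lemma 6. Let $p^+$ be the restriction of a realizable $p$ to positive examples, without normalization. Put
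$$\lambda=\frac{\alpha}{4(N+1)^{2t+6}},\qquad\beta=\frac{\alpha}{8\max(m^2,N)},\qquad e=\lceil\log_B(1/\beta)\rceil.$$
The learner asks for the integrals under $p^+$ of all monomials of degree at most $\max(e,2t+6)$, and of a $\beta$-biased set of parities of $x$. Since $N=B^{O(1)}$, taking $n=(N/\alpha)^{O(t)}$ suffices to obtain from the answers estimates of

- every $\int P_v(x_\theta)\,dp^+$ within $\lambda$,
- every $\int\kappa_v(\zeta(x_\theta))^e\,dp^+$ within $\beta$, and
- every $p^+(\{x_0\})$ within $2\beta$, by averaging $\chi(x)\chi(x_0)$ over the parities $\chi$.

Call $(\theta,v)$ a *candidate* if its first estimate is at most $\lambda$. The target is a candidate. Let $Y\subseteq X$ be the common zero set of the candidates' polynomials $P_v(x_\theta)$.

Each of these polynomials is nonzero on $p^+$-mass at most $2\lambda$. A basis of their span, chosen from among them, has at most $(N+1)^{2t+6}$ members and the same common zero set. Hence $p^+(X\setminus Y)\le\alpha/2$. The learner predicts $-1$ outside $Y$, and handles $Y$ in one of two ways.

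*Case 1: two candidates have different keys.* Then $|Y|<N$ by Lemma 6(ii). Predict $+1$ on exactly those points of $Y$ whose estimated positive mass exceeds $2\beta$. All of them are positive, and the positive mass missed in $Y$ is at most $4\beta N\le\alpha/2$.

*Case 2: all candidates have the same key $\theta$.* This is the target's key. Call $v$ *suspect* if $(\theta,v)$ is a candidate and $\zeta(x_\theta)=z(v)$ for some $x\in Y$.

By the definition of $Y$, no two suspects clash. They therefore have distinct seeds, and one assignment satisfies all their clauses. If there were at least $m^2$ suspects, the extractor property would make this assignment satisfy at least a $1-\gamma$ fraction of all clauses. The formula is far, so there are fewer than $m^2$ suspects.

Under $p^+$, the string $\zeta(x_\theta)$ always has the form $z(v')$. By (2), the second estimate is therefore within $2\beta$ of $p^+\{\zeta(x_\theta)=z(v)\}$. Predict $+1$ on $Y$, except where $\zeta(x_\theta)=z(v)$ for a suspect whose estimate is at most $2\beta$.

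A negative point of $Y$ must decode to the target's view. That view is then a suspect with zero positive mass, so the point is rejected. The positive mass missed in $Y$ is at most $4\beta m^2\le\alpha/2$.

In both cases the error is at most $\alpha$.

### A.3 Satisfiable Formulas Give Hard Classes

We need a version of Lemma 5 for the sparse domain $X$. Given $\psi=\mu-\mu'$ with $\mu\equiv\mu'$, put $\Psi_\theta(x)=2^M\psi(x_\theta)$ and
$$\Lambda(\psi)=\max_{|\phi|\le1}\ \mathbb E_\theta\Big(\frac1J\sum_{x\in X}\phi(x)\Psi_\theta(x)\Big)^2.$$

**Lemma 7.** $\mathbb E_X\Lambda(\psi)\le10\cdot2^{-D/2}$.

*Proof.* Let $H(x,x')=\mathbb E_\theta\Psi_\theta(x)\Psi_\theta(x')$, so that $\Lambda(\psi)\le J^{-2}\sum_{x,x'\in X}|H(x,x')|$. For independent uniform $x,x'$,
$$\mathbb E\,H(x,x')^2=\mathbb E_{\theta,\theta'}\langle\Psi_\theta,\Psi_{\theta'}\rangle^2,$$
where the inner product is under the uniform measure on the cube.

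Suppose $\theta$ and $\theta'$ agree at $\ell$ points of $[M]$. The inner product is the sum of $\hat\psi(I)^2$ over subsets $I$ of those points. It vanishes if $\ell\le D$, and is always at most $4\cdot2^\ell$.

Each value $\ell<M/4$ has probability at most $(M/Q)^\ell\le8^{-\ell}$. Otherwise $\theta=\theta'$, which has probability $Q^{-M/4}\le8^{-M}$. Thus $\mathbb E\,H(x,x')^2\le32\cdot2^{-D}$, and the off-diagonal terms contribute at most $6\cdot2^{-D/2}$ in expectation. The diagonal terms contribute at most $4\cdot2^M/J=4\cdot2^{-M/2}$. ∎

A satisfying assignment induces $2^r$ good views with no clashes among them. Since $2^r>(d+1)^D$, the vectors of monomials of degree at most $D$ at their strings $z(v)$ are linearly dependent. Normalize the positive and negative parts of a dependence. This gives distributions $\pi_0,\pi_1$ on disjoint sets of these views, under which $z(v)$ has the same moments up to degree $D$.

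Let $\mu_i$ be the mixture of $\mathsf{Enc}(z(v))$ over $v\sim\pi_i$. Each moment of $\mathsf{Enc}(z)$ of degree at most $D$ depends on at most $D$ coordinates of $z$. Hence $\mu_0\equiv\mu_1$.

To *lift* $u$ under $\theta$, draw a uniform point of its fiber. Choose $\theta$ and $i\in\{0,1\}$ uniformly, and draw $v\sim\pi_i$. Define two distributions with balanced labels.

- Under $p_{\theta,i,v}$, positive examples are lifts of $\mu_{1-i}$, and negative examples are lifts of $\mathsf{Mask}(z(v))$.
- Under $o_\theta$, positive examples are lifts of $\mu_0$, and negative examples are lifts of $\mathsf{Mask}(0)$.

The first distribution is realizable by $f_v(x_\theta)$. Its positive examples encode views that differ from $v$ and do not clash with it. Its negative examples either encode $v$ or have a nonzero guard.

For each label, the difference $\psi$ between the two unlifted distributions has vanishing moments up to degree $D$. By Lemma 6(i), the lifted difference in the expectation of $\phi$ is within $2^{1-D}$ of $J^{-1}\sum_{x\in X}\phi(x)\Psi_\theta(x)$.

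Apply Lemma 7 and Markov's inequality to the average of $\sqrt{\Lambda(\psi)}$ over $i$, $v$ and the label. With probability $1-o(1)$ over $X$, every query then satisfies
$$\mathbb E_{\theta,i,v}\,|\phi(p_{\theta,i,v})-\phi(o_\theta)|\le2^{-D/5}.$$

Consider a $(1,n)$-learner with $n\le2^{D/11}$, and answer its queries according to $o_\theta$. These answers are all legal for $p_{\theta,i,v}$, except with probability at most $n^22^{-D/5}=o(1)$. If the learner has accuracy $1/20$, its expected error is at most
$$\tfrac13+\tfrac23\cdot\tfrac1{20}+o(1)<\tfrac38.$$

Its output, however, depends only on $\theta$ and its coins. Given $\theta$, its expected error is therefore at least the Bayes risk of the mixture of $p_{\theta,i,v}$ over $i$ and $v$. Let $\bar\mu$ be the lift of $(\mu_0+\mu_1)/2$. The mixture has positive part $\frac12\bar\mu$ and, by Lemma 4, negative part at least $\frac38\bar\mu$. Its Bayes risk is at least $3/8$, a contradiction. Since $D=N^{\Omega(1)}$, case 2 of Theorem 3 holds for an absolute constant $c$.

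### A.4 Conclusion

With probability $1-o(1)$, a far formula yields case 1 with $a=O(t)$, and a satisfiable formula yields case 2. Suppose one algorithm distinguished the cases for every $a$ and all sufficiently large $N$. It would solve the gap problem in randomized time $2^{\mathrm{poly}(N)}=2^{m^{O(1/t)}}$, for every constant $t$. The PCP reduction increases the input length only polynomially, so a large enough $t$ contradicts the assumption. ∎
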